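# Nearly Tight Sum-of-Squares Integrality Gaps for Label Cut and Label Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Label Cut* problem we must separate two vertices of an edge-labeled graph by deleting as few label classes as possible. Zhang et al. gave an $O(\sqrt m)$-approximation algorithm, where $m$ is the number of edges. We show that the exponent $1/2$ cannot be improved by rounding the sum-of-squares (Lasserre) hierarchy of the natural formulation. For every $\epsilon>0$ there are $\delta>0$ and infinitely many instances on which level $m^\delta$ has integrality gap at least $m^{1/2-\epsilon}$. The instances are simple series-parallel graphs with unit weights. The bound holds even if the formulation contains all path inequalities and a guess of the optimum is lifted with the other constraints. We prove the same bound for the flow formulation of Label Path, where it also matches the exponent of the known algorithm. The results are unconditional. They concern these relaxations and are not **NP**-hardness results.

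## 1 Introduction

When the edges of a network fail in groups, the relevant measure of connectivity is the number of groups that must fail. Zhang et al. [15] studied this measure, motivated by attack graphs in computer security. They gave an $O(\sqrt m)$-approximation algorithm and asked how far their bounds can be improved. We answer this question, up to a subpolynomial factor, for algorithms that compare their output with a constant level of the sum-of-squares hierarchy.

An instance consists of a connected graph $G=(V,E)$, vertices $s\neq t$, a label set $L$, and a label $l(e)\in L$ for each edge $e$. Write $L(E')$ for the set of labels on an edge set $E'$. *Label Cut* minimizes $|L(C)|$ over $s$-$t$ cuts $C$. *Label Path* minimizes $|L(P)|$ over $s$-$t$ paths $P$.

For a budget $K$, the formulation of Label Cut has 0/1 variables $z_l$ for labels and $y_u$ for vertices, with $y_s=1$ and $y_t=0$. Its constraints are

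$$\pm(y_u-y_{u'})\le z_{l(uu')}\ \ (uu'\in E),\qquad \sum_{l\in L(P)}z_l\ge1\ \ (P\text{ an $s$-$t$ path}),\qquad \sum_{l\in L}z_l\le K .$$

The formulation of Label Path has 0/1 variables $z_l$, and $y_{uu'},y_{u'u}$ for each edge. It requires that $y$ be a unit $s$-$t$ flow, that $y_{uu'}+y_{u'u}\le z_{l(uu')}$, that $\sum_{l\in L(C)}z_l\ge1$ for every minimal $s$-$t$ cut $C$, and that $\sum_lz_l\le K$.

*Level $d$* of the hierarchy [8] is *feasible* if some linear functional $\mathcal E$ on functions of the 0/1 variables satisfies

$$\mathcal E[1]=1,\qquad \mathcal E[q^2]\ge0,\qquad \mathcal E[g\,q^2]\ge0$$

for every polynomial $q$ of degree at most $d$ and every constraint $g\ge0$. The *integrality gap* is OPT divided by the least feasible budget.

The gap never exceeds $2\sqrt m$, by the rounding of Tang and Zhang [13]. The values $\mathcal E[z_l]$ satisfy the linear constraints, so $K\geq 1$. For Label Cut, take the labels of value at least $1/\sqrt m$. Every surviving path has more than $\sqrt m$ edges, so deleting at most $\sqrt m$ further edges separates $s$ from $t$. For Label Path, exchange the roles of paths and cuts.

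### 1.1 Related Works

Besides their algorithm, Zhang et al. [15] proved that both problems are **NP**-hard to approximate within $2^{\log^{1-o(1)}m}$. For unweighted Label Cut, Tang and Zhang [13] obtained the ratio $O(\sqrt{m/\mathrm{OPT}})$, and $O(|V|^{2/3}/\mathrm{OPT}^{1/3})$ on simple graphs. Hassin, Monnot and Segev [5] gave an $O(\sqrt{|V|})$-approximation for Label Path.

The closest earlier result is due to Zhang and Tang [16]. They showed that the linear program with all path inequalities has gap $\Omega(m^{1/3-\epsilon})$. Our basic gadget is a higher-arity version of their random-permutation gadget.

Series-parallel instances correspond to monotone formulas. Chlamtáč, Makarychev and Vakilian [2] sketched a nearly linear gap for minimum satisfying assignments of monotone *circuits*, for Sherali–Adams combined with a basic semidefinite constraint. Their bound is measured in the number of gates, and it does not carry over to formula size. Chlamtáč and Manurangsi [3] proved gaps for Densest $k$-Subgraph and related problems after $\tilde\Omega(\log |V|)$ rounds of Sherali–Adams. We follow them in lifting the budget. Polynomial sum-of-squares gaps are known for Densest $k$-Subgraph [1] and Label Cover [4]. They are derived from random constraint satisfaction problems and do not match the known algorithms.

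We borrow three further ideas. Amplification by repeated composition of monotone formulas goes back to Moore and Shannon [11] and Valiant [14]. Markov's inequality on a grid is familiar from Nisan and Szegedy [12]. Kurpisz, Leppänen and Mastrolilli [6] reduced sum-of-squares positivity for symmetric formulations to univariate inequalities.

### 1.2 Our Results

Logarithms are to base 2.

**Theorem 1.1** *The following hold for each of the two formulations above, on simple series-parallel graphs with $m$ edges, $\Theta(m)$ vertices and unit label weights.*

*(a) For every $d\ge1$ there are arbitrarily large instances on which level $d$ has integrality gap at least*
$$\sqrt m\Big/\Big(d^{O(1)}\,2^{O(\sqrt{\log m\log\log m})}\Big).$$

*(b) For every $\epsilon>0$ there are $\delta>0$ and arbitrarily large instances on which level $\lfloor m^\delta\rfloor$ has integrality gap at least $m^{1/2-\epsilon}$.*

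Thus the worst-case gap of every constant level is $m^{1/2-o(1)}$. The lower bounds also apply to the Sherali–Adams and Lovász–Schrijver hierarchies, which are weaker [9].

Our instance is a conjunction of many clauses, each of which has many small certificates. No small label set contains a certificate of every clause. However, the certificates are well spread, even after conditioning on any set of labels (Section 2).

To exploit this, we let each clause choose a certificate at random, and we charge for its labels only in monomials that mention the clause. The resulting functional is cheap but is not positive on squares. We show that its error is at most one quarter of the positive part of a mixture of functionals of the same kind. A geometric series of such mixtures is therefore positive (Section 3). Sections 4 and 5 turn it into solutions of the two relaxations.

## 2 Instances with Large Minimum Label Cut

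Fix integers $T\ge4$ and $D\ge1$, and put

$$r=\lceil T\log T\rceil,\quad Q=2^r,\quad \kappa=Q^4,\quad N=16D^2,\quad M=(64\kappa N^7)^2 .$$

Since $8\le r\le T^2$, we have $8^T\le r^T\le Q^2$.

Let $\Sigma=[r]\times[Q]$. Given permutations $\phi_{\beta,i}$ of $[Q]$ for $\beta\in[Q]$ and $i\in[r]$, say that $X\subseteq\Sigma$ *serves* $\beta$ if some $a\in[Q]$ has $(i,\phi_{\beta,i}(a))\in X$ for all $i$.

**Lemma 2.1** *The permutations can be chosen so that every $X$ serves at most $8|X|$ values of $\beta$.*

Proof: Only the sizes $1\le x=|X|<Q/8$ matter. Choose the permutations uniformly and independently. Then $X$ serves each $\beta$ with probability at most $Q\cdot8^{-r}=Q^{-2}$, independently. So it serves at least $8x$ values with probability at most $Q^{-8x}$. There are at most $Q^{2x}$ sets of size $x$, and $\sum_{x\ge1}Q^{-6x}<1$. ■

Fix such permutations. The *ordinary labels* form the set $L_0=\Sigma^T\times[M]$. The *block* of a label $(w,\gamma)$ is the word $w$. A *clause* is a tuple $v=(\beta_1,\dots,\beta_T)\in[Q]^T$, and each clause also has a *private label* $\lambda_v$. Treating labels as Boolean variables, define for $w\in\Sigma^j$

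$$F_{v,w}=\bigvee_{\gamma\in[M]}(w,\gamma)\quad(j=T),\qquad F_{v,w}=\bigvee_{a\in[Q]}\ \bigwedge_{i\in[r]}F_{v,\;w\,(i,\phi_{\beta_{j+1},i}(a))}\quad(j<T).$$

Let $F=\bigwedge_v(\lambda_v\vee F_{v,\emptyset})$.

As in the gadgets of [15], we realize $\vee$ by series composition and $\wedge$ by parallel composition. An occurrence of a variable becomes a path of two edges with that label. This gives a simple series-parallel graph $G$ with $\Theta(m)$ vertices, whose label cuts are exactly the sets satisfying $F$. It is a parallel composition of graphs $G_v$, one for each clause. It has $m=2Q^T(1+(Qr)^TM)$ edges, so

$$Q^{2T}\le m\le4MQ^{2T+2}.\tag{1}$$

**Lemma 2.2** *Every label set $Z$ satisfying $F$ has $|Z|\ge(Q/8)^T\ge Q^{T-2}$.*

Proof: Choose $v$ uniformly, and let $Z_j$ be the set of $w\in\Sigma^j$ such that $Z$ satisfies $F_{v,w}$. This set depends only on $\beta_{j+1},\dots,\beta_T$, and $|Z_T|\le|Z\cap L_0|$. A word $w$ is in $Z_j$ exactly when $\{x\in\Sigma:wx\in Z_{j+1}\}$ serves $\beta_{j+1}$. By Lemma 2.1, $\mathbb E|Z_j|\le(8/Q)\,\mathbb E|Z_{j+1}|$.

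Hence $F_{v,\emptyset}$ is satisfied with probability at most $(8/Q)^T|Z\cap L_0|$. Also $\lambda_v\in Z$ with probability $Q^{-T}|Z\setminus L_0|$. These two probabilities must sum to at least 1. ■

The *route* of a block is the word in $[r]^T$ formed by the first components of its letters. To build a *certificate* for $v$, choose $a_\iota\in[Q]$ for each word $\iota$ over $[r]$ of length less than $T$, and $\gamma_\iota\in[M]$ for each $\iota\in[r]^T$. For each route $\iota=i_1\cdots i_T$, the certificate contains the label $(w,\gamma_\iota)$, where the $j$th letter of $w$ is $(i_j,\phi_{\beta_j,i_j}(a_{i_1\cdots i_{j-1}}))$.

Every certificate satisfies $F_{v,\emptyset}$, and different choices give different certificates. Let $\Omega_v$ be the set of certificates, so $|\Omega_v|\le(QM)^{Q^2}$. Let $\mu_v$ be the uniform distribution on $\Omega_v$. For $P\subseteq L_0$, let $\mu_v^P$ be $\mu_v$ conditioned on containing $P$, or the zero measure if no certificate contains $P$.

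**Lemma 2.3** *There are numbers $p(l\mid P)\in(0,1]$, depending only on the block of $l$ and the set of blocks of $P$, such that*
$$\mu_v^P\{\sigma:l\in\sigma\}\le p(l\mid P)/M\qquad\text{for all }v\text{ and }l\notin P.$$
*For each $P$, their sum over all blocks, with one $l$ per block, is at most $\kappa$.*

Proof: If $P=\emptyset$, put $p_0=Q^{-T}$. Otherwise let $j$ be the greatest length of a common prefix of the route of $l$ and the route of a member of $P$. Put $p_0=Q^{-(T-1-j)}$ if $j<T$ and the block of $l$ shares its first $j$ letters with every member attaining $j$. Put $p_0=0$ in all other cases.

The probability in question is at most $p_0/M$. Indeed, a certificate has one label per route, and two of its labels whose routes agree in the first $j$ places agree in their first $j$ letters. Moreover, if $j<T$, conditioning on $P$ leaves uniform the last $T-1-j$ choices $a_\iota$ on the route of $l$, and also its choice $\gamma_\iota$.

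For each route, $p_0$ sums to at most $Q$ over the blocks with that route. So $p=\max(p_0,Q^{-T})$ sums to at most $(Q+1)r^T\le\kappa$. ■

## 3 A Pseudo-Expectation for Partial Solutions

In this section a clause may remain unsatisfied. A *configuration* is a pair $(\sigma,Z)$, where $\sigma_v\in\Omega_v\cup\{\emptyset\}$ for each clause and $Z\subseteq L_0$. It is *valid* if $\sigma_v\subseteq Z$ for all $v$. For $A\subseteq L_0$, *erasing* $A$ replaces every $\sigma_v$ that meets $A$ by $\emptyset$. We denote the result by $\sigma\setminus A$.

Let $C$ assign certificates to some of the clauses, and let $\bigcup C$ be their union. Let $x_C$ indicate that $\sigma$ extends $C$, and let $z_S$ indicate that $S\subseteq Z$. The *monomials* $x_Cz_S$, of degree $|C|+|S|$, form a basis of the functions on configurations.

A monomial is *reduced* if $S\cap\bigcup C=\emptyset$, and a polynomial is reduced if all its monomials are. On valid configurations $x_Cz_S=x_Cz_{S\setminus\bigcup C}$. There are exactly as many reduced monomials as valid configurations. So every function on valid configurations has a unique reduced form, and reducing never raises the degree.

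A *profile* $\theta$ gives each clause a nonnegative measure $\theta_v$ on $\Omega_v$ of mass at most 1. Under $\mathbb E_\theta$, the $\sigma_v$ are drawn independently from these measures, with the missing mass placed on $\emptyset$. For $U\subseteq L_0$, define a linear functional by

$$\Lambda_{\theta,U}(x_Cz_S)=\mathbb E_\theta[x_C]\cdot\mathbf 1\big[S\subseteq U\cup\textstyle\bigcup C\big].$$

It is unchanged by reduction, so it depends only on values at valid configurations. On functions of $\sigma$ alone it equals $\mathbb E_\theta$. On functions of $Z$ alone it is evaluation at $U$.

We need two inequalities for polynomials. Let $\mathcal T=\{1/N,\dots,(N-1)/N\}$.

**Lemma 3.1** *(a) If $q$ is a real polynomial of degree at most $2D$ and $x\in[0,1]$, then*
$$|q(x)|\le2\max_{\mathcal T}|q|,\qquad|q(x)-q(0)|\le Nx\max_{\mathcal T}|q| .$$

*(b) Let $\psi=\sum_S\psi_S\prod_{i\in S}\xi_i$ have degree at most $D$. Under $\mathbb E_\tau$, let the $\xi_i$ be independent bits of mean $\tau$. Then for every $k\ge0$,*
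$$\sum_{|S|=k}\psi_S^2\le2N^{2k}\sum_{\tau\in\mathcal T}\mathbb E_\tau[\psi^2].$$

Proof: (a) Markov's inequality [10] says that $\max|q'|\le2(\deg q)^2\max|q|$ on $[0,1]$. Here this gives $\max|q'|\le(N/2)\max|q|$. Every point of $[0,1]$ is within $1/N$ of $\mathcal T$, so $\max|q|\le\max_{\mathcal T}|q|+\frac12\max|q|$. Both claims follow.

(b) Write $\psi=\sum_S\psi_S(\tau)\prod_{i\in S}(\xi_i-\tau)$. Then $q(\tau)=\sum_{|S|=k}\psi_S(\tau)^2$ has degree at most $2D$, and $q(0)$ is the left side. For $\tau\in\mathcal T$, orthogonality gives $\mathbb E_\tau[\psi^2]\ge(\tau(1-\tau))^kq(\tau)\ge N^{-2k}q(\tau)$. Now apply (a). ■

A *state* is a triple $\omega=(\theta,U,c)$, where $c$ is a nonnegative measure on subsets of $U$ and, for all $v$,

$$\theta_v\le\sum_Pc(P)\,\mu_v^P,\qquad|c|\le\frac12-\frac D{N^2},\qquad\theta_v(\Omega_v)\ge\frac18 .\tag{2}$$

Here $|c|$ is the total mass. Write $\Lambda_\omega=\Lambda_{\theta,U}$ and $R_\omega(f)=\mathbb E_\theta[f(\sigma,U)^2]$, which is nonnegative. Write $[P]$ for the unit mass at $P$.

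We next describe how to make rare labels common. Fix a state and a set $S\subseteq L_0\setminus U$ of size $k\le D$. List it as $l_1,\dots,l_k$ in a fixed order of $L_0$. Starting from $c_0=c$, put

$$\pi_i=\sum_Pc_{i-1}(P)\,p(l_i\mid P),\qquad c_i=c_{i-1}+\frac1{N^2\pi_i}\sum_Pc_{i-1}(P)\,p(l_i\mid P)\,[P\cup\{l_i\}].$$

Then $|c_i|=|c|+i/N^2\le1/2$ and $0<\pi_i\le1$. For $u\in[0,1]^k$ and $\sigma_v\in\Omega_v$, define

$$\theta^{S,u}_v(\sigma_v)=\theta_v(\sigma_v)\prod_{i:\,l_i\in\sigma_v}\frac{u_iM}{N^2\pi_i},\qquad\eta(S)=\prod_{i=1}^k\frac{\pi_i}M .$$

**Lemma 3.2** *(a) We have $\theta_v^{S,u}\le\sum_Pc_k(P)\mu_v^P$. In particular, $\theta_v^{S,u}$ has mass at most $1/2$.*

*(b) We have $\eta(S)=M^{-k}\bar\eta(b)$, where $b$ is the sequence of blocks of $l_1,\dots,l_k$, and $\sum_b\bar\eta(b)\le\kappa^k$. In particular, $\sum_{|S|=k}\eta(S)\le\kappa^k$.*

Proof: (a) Apply the factors one at a time. No set in the support of $c_{i-1}$ contains $l_i$. By Lemma 2.3, the restriction of $\mu_v^P$ to certificates containing $l_i$ is at most $(p(l_i\mid P)/M)\,\mu_v^{P\cup\{l_i\}}$. The $i$th factor is at most $M/(N^2\pi_i)$. So $c_i-c_{i-1}$ accounts for the reweighted certificates, and $c_{i-1}$ for the others.

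(b) By induction, $\pi_i$ and the image of $c_i$ on sets of blocks depend only on $b_1,\dots,b_i$. For fixed $b_1,\dots,b_{i-1}$, the sum of $\pi_i$ over $b_i$ is at most $\kappa$. Finally, at most $M^k$ sets have a given block sequence. ■

The next lemma is the main step.

**Lemma 3.3** *For every state $\omega=(\theta,U,c)$ there is a finitely supported random state $\omega^*=(\theta^*,U^*,c^*)$ with $|U^*|\le|U|+2DM$ such that every reduced $f$ of degree at most $D$ satisfies*
$$\Lambda_\omega(f^2)\ge R_\omega(f)-\tfrac14\,\mathbb E\,R_{\omega^*}(f).$$

Proof: *Step 1: expansion.* Setting $z_l=1$ for $l\in U$ does not affect $\Lambda_\omega$. After this substitution, write $f=\sum_{S\subseteq L_0\setminus U}z_Sf_S(\sigma)$. Since $f$ is reduced, $f_S$ is unchanged by erasing any subset of $S$. For a function $g$ of $\sigma$, put

$$\Delta_S(g)=\sum_{A\subseteq S}(-1)^{|A|}\,\mathbb E_\theta[g(\sigma\setminus A)].$$

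Checking on $g=x_C$ shows that $\Lambda_\omega(z_Sg)=\Delta_S(g)$ whenever $S\cap U=\emptyset$. Therefore

$$\Lambda_\omega(f^2)=\sum_{S,S'}\Delta_{S\cup S'}(f_Sf_{S'}).$$

The term $S=S'=\emptyset$ is $R_\omega(f)$. If $l\in S\cap S'$, then erasing $l$ does not change $f_Sf_{S'}$, and the term vanishes. It remains to bound the terms with $S,S'$ disjoint and not both empty. Their sizes $k,k'$ are at most $D$.

*Step 2: one term.* For $u\in[0,1]^k$ and $u'\in[0,1]^{k'}$, define a measure for each clause as follows. It equals $\theta^{S,u}$ on certificates avoiding $S'$, equals $\theta^{S',u'}$ on certificates avoiding $S$, and vanishes on those meeting both. By Lemma 3.2(a), this is a profile. Let $\Phi(u,u')$ be the expectation of $f_Sf_{S'}$ under it. The profile is affine in each coordinate of $(u,u')$, so $\Phi$ has degree at most $2D$ in each coordinate.

The factor attached to $l_i$ is 0 at $u_i=0$ and 1 at $u_i=N^2\pi_i/M\le1$, and likewise for $S'$. Neither $f_S$ nor $f_{S'}$ distinguishes a certificate meeting both sets from $\emptyset$. Hence $\Delta_{S\cup S'}(f_Sf_{S'})$ is the mixed difference of $\Phi$ between these two values in all $k+k'$ coordinates. Applying Lemma 3.1(a) to one coordinate after another gives

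$$|\Delta_{S\cup S'}(f_Sf_{S'})|\le N^{3(k+k')}\eta(S)\eta(S')\max_{\mathcal T^{k+k'}}|\Phi| .$$

Our profile agrees with $\theta^{S',u'}$ on certificates avoiding $S$, so $f_S$ has the same distribution under both. The symmetric statement holds for $f_{S'}$. Put

$$Y(S,S')=\sum_{u'\in\mathcal T^{k'}}\mathbb E_{\theta^{S',u'}}[f_S^2].$$

By Cauchy–Schwarz, at each grid point

$$|\Phi|\le\sqrt{Y(S,S')\,Y(S',S)}\le\tfrac12M^{(k-k')/2}Y(S,S')+\tfrac12M^{(k'-k)/2}Y(S',S).$$

Summing over the ordered pairs left after Step 1, and using symmetry, we obtain

$$|\Lambda_\omega(f^2)-R_\omega(f)|\le\sum_{S,S'}N^{3(k+k')}M^{(k-k')/2}\,\eta(S)\eta(S')\,Y(S,S').\tag{3}$$

*Step 3: return to states.* Call $\sum_i\alpha_iR_{\omega_i}(f)$ a *combination of weight $W$* if the sum is finite, $\alpha_i\ge0$, $\sum\alpha_i\le W$, and neither the coefficients nor the states depend on $f$.

Fix $S'$, a point $u'\in\mathcal T^{k'}$, and a block sequence $b$ of length $k$. Let $\theta'=\theta^{S',u'}$. We claim that

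$$\sum_S\mathbb E_{\theta'}[f_S^2]\ \text{ is at most a combination of weight }\ 4N^{2k+2}9^{k'},\tag{4}$$

where $S$ ranges over the sets with block sequence $b$ that avoid $U\cup S'$.

Let $\xi$ be a random set that contains, independently with probability $\tau$, each label outside $U\cup S'$ whose block occurs in $b$. Applying Lemma 3.1(b) for each fixed $\sigma$ bounds the sum in (4) by

$$2N^{2k}\sum_{\tau\in\mathcal T}\mathbb E_\tau\,\mathbb E_{\theta'}[f(\sigma,U\cup\xi)^2].$$

The labels of $S'$ may be common under $\theta'$, so each must be either added to $U$ or erased. Since $f$ is reduced, for $l\notin Z$ we have

$$f(\sigma,Z)=f(\sigma,Z\cup\{l\})-f(\sigma\setminus\{l\},Z\cup\{l\})+f(\sigma\setminus\{l\},Z).$$

Use this identity for every $l\in S'$. It writes $f(\sigma,U\cup\xi)$ as a signed sum of $3^{k'}$ terms $f(\sigma\setminus B,U^*)$, where $U^*=U\cup\xi\cup A$ and $A\cup B=S'$. The square of this sum is at most $3^{k'}$ times the sum of the squares.

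For one such term, let $\theta''$ be $\theta'$ with all certificates meeting $B$ removed. Its expected square is $\mathbb E_{\theta''}[f(\sigma,U^*)^2]$. Put $\theta^*_\alpha=\alpha\theta''+(1-\alpha)\mu/4$. Lemma 3.1(a), applied in the variable $\alpha$, gives

$$\mathbb E_{\theta''}[f(\sigma,U^*)^2]\le2\sum_{\alpha\in\mathcal T}\mathbb E_{\theta^*_\alpha}[f(\sigma,U^*)^2].$$

We check that $(\theta^*_\alpha,U^*)$ belongs to a state. Let $c''$ be the measure $c_{k'}$ built for $S'$, restricted to sets avoiding $B$. These sets lie in $U\cup A\subseteq U^*$. Put $c^*=\alpha c''+\frac{1-\alpha}4[\emptyset]$.

- The first condition of (2) follows from Lemma 3.2(a). If $P$ meets $B$, then $\mu_v^P$ is supported on removed certificates.
- The second holds because $|c^*|\le\frac\alpha2+\frac{1-\alpha}4\le\frac12-\frac1{4N}\le\frac12-\frac D{N^2}$.
- For the third, each label outside $U$ has $\theta_v$-probability at most $1/M$, by (2) and Lemma 2.3. As $\theta''=\theta$ on certificates avoiding $S'$, the mass of $\theta''_v$ is at least $\frac18-\frac DM$. After mixing, it is at least $\frac18+\frac1{8N}-\frac DM\ge\frac18$.

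Also $|U^*|\le|U|+DM+D$. The total weight is at most $2N^{2k}\cdot N\cdot9^{k'}\cdot2N$, which proves (4).

*Step 4: summation.* In (3), group the sets $S$ by block sequence and apply (4). There are at most $N^{k'}$ points $u'$. By Lemma 3.2(b), the right side of (3) is at most a combination of weight

$$4N^2\sum_{(k,k')\ne(0,0)}\Big(\frac{\kappa N^5}{\sqrt M}\Big)^k\Big(\frac{9\kappa N^4}{\sqrt M}\Big)^{k'}.$$

Both ratios are at most $\rho=1/(64N^2)$, so the weight is at most $4N^2\cdot4\rho=1/4$. Add a multiple of $R_\omega(f)$ to make the coefficients sum to exactly $1/4$. Four times the coefficients then give the distribution of $\omega^*$. ■

Let $\omega_0=(\mu/4,\,U_0,\,\frac14[\emptyset])$, where $U_0$ contains each ordinary label independently with probability $1/|L_0|$. Obtain $\omega_{j+1}$ from $\omega_j$ by Lemma 3.3, and define

$$\tilde{\mathbb E}=\sum_{j\ge0}2^{-j-1}\,\mathbb E\,\Lambda_{\omega_j}.$$

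The series converges, since each $\Lambda_\omega$ maps monomials into $[0,1]$. Clearly $\tilde{\mathbb E}[1]=1$.

**Theorem 3.1** *Every reduced $f$ of degree at most $D$ satisfies $\tilde{\mathbb E}[f^2]\ge\frac12\mathbb E\,R_{\omega_0}(f)\ge0$.*

Proof: The numbers $R_j=\mathbb E\,R_{\omega_j}(f)$ are bounded and nonnegative. By Lemma 3.3,
$$\tilde{\mathbb E}[f^2]\ge\sum_{j\ge0}2^{-j-1}\big(R_j-\tfrac14R_{j+1}\big)=\tfrac12R_0+\sum_{j\ge1}2^{-j-2}R_j.\qquad■$$

For the budget constraint we also need a crude quantitative form. Let $\|f\|_1$ be the sum of the absolute values of the coefficients of $f$, and put $\Gamma=4\big(Q^T(QM)^{Q^2}+|L_0|\big)$. The following lemma is proved in the Appendix.

**Lemma 3.4** *If $d\geq 1$ and $f$ has degree at most $d$, then $\|f\|_1^2\le\Gamma^{16d^2}\,\mathbb E\,R_{\omega_0}(f)$.*

## 4 Integrality Gap for Label Cut

We superpose several independent copies of $\tilde{\mathbb E}$. A clause that is unsatisfied in every copy will pay for its private label.

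**Theorem 4.1** *There is an absolute constant $C_0\geq 1$ with the following property. For all $T\ge4$ and $d\ge1$, one can choose $D$ so that the instance of Section 2 has*
$$Q^{2T}\le m\le(dQ)^{C_0}Q^{2T},\qquad\mathrm{OPT}\ge Q^{T-2},$$
*and level $d$ is feasible with budget $K=(dQ)^{C_0}$.*

Proof: Put $h=8rT$, and let $\nu$ be the least power of two that is at least $18d^2h\log\Gamma$. We have $h=O(Q^2)$ and $\log\Gamma=O(Q^2\log(DQ))$. So $D=C_1(dQ)^5$, for a large absolute integer $C_1$, satisfies $D\ge\nu+d+2$. With this choice, $h,\nu,D,M$ are all $(dQ)^{O(1)}$. The bounds on $m$ and OPT follow from (1) and Lemma 2.2.

*The functional.* Let $\mathcal E=\tilde{\mathbb E}^{\otimes h}$ act on functions of $h$ valid configurations $(\sigma^i,Z^i)$. In this proof, the degree of such a function means its largest degree in a single copy. The moment matrix of $\mathcal E$ is a Kronecker power of that of $\tilde{\mathbb E}$. By Theorem 3.1, $\mathcal E[f^2]\ge0$ whenever $f$ has degree at most $D$. In particular,

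$$\mathcal E[\chi f^2]=\mathcal E[(\chi f)^2]\ge0\tag{5}$$

if $\chi$ is 0/1-valued of degree at most 2 and $f$ has degree at most $d$.

By Theorem 3.1 and Lemma 3.4, the moment matrix of $\tilde{\mathbb E}$ on reduced monomials of degree at most $d$ has least eigenvalue at least $\frac12\Gamma^{-16d^2}$. It has at most $\Gamma^d$ rows. Hence every $f$ of degree at most $d$, written in reduced form in each copy, satisfies

$$\|f\|_1^2\le\Gamma^{18d^2h}\,\mathcal E[f^2]\le2^\nu\,\mathcal E[f^2].\tag{6}$$

*The variables.* Let $o_v$ be the first nonempty set among $\sigma^1_v,\dots,\sigma^h_v$. If there is none, let $o_v=\{\lambda_v\}$. Define the variables of the formulation as follows.

- For $l\in L_0$, let $z_l$ indicate that $l\in\bigcup_iZ^i$.
- Let $z_{\lambda_v}$ indicate that $o_v=\{\lambda_v\}$.
- For a vertex $u$ of $G_v$, let $y_u$ indicate that $u$ is reachable from $s$ in $G_v$ after the edges with labels in $o_v$ are deleted.

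Then $y_s=1$ and $y_t=0$. The indicator $\chi_{v,o}$ of the event $o_v=o$ has degree at most 1, and so does every variable. A polynomial of degree at most $d$ in $y,z$ thus becomes a function $f$ of degree at most $d$, and $\mathcal E[f^2]\ge0$.

*Edge and path constraints.* Such a constraint $g\ge0$ involves only one graph $G_v$, and its coefficients $g_l$ on the variables $z_l$ are nonnegative. On valid configurations, $o_v=o$ forces $z_l=1$ for all $l\in o$. Therefore

$$g=\sum_o\chi_{v,o}\Big(g^{(o)}+\sum_{l\in L_0\setminus o}g_lz_l\Big),$$

where $g^{(o)}\ge0$ is the value of $g$ at the label cut $o$ of $G_v$. By (5), $\mathcal E[gf^2]\ge0$.

*The budget.* Let $W_1=\sum_i|Z^i|$ and $W_2=\sum_vz_{\lambda_v}$. Both have degree at most 1. The difference $W_1+W_2-\sum_{l\in L}z_l$ is the sum, over $l$ and $i$, of the indicators that $l$ lies in $Z^i$ and in an earlier copy. These indicators have degree at most 1. By (5), it suffices to show that $\mathcal E[Wf^2]\le\frac K2\mathcal E[f^2]$ for $W=W_1$ and $W=W_2$.

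We first bound the moments of $W_1$ and $W_2$. On functions of the $Z^i$ alone, $\mathcal E$ is a true expectation. The $Z^i$ are independent copies of the label set of $\omega_J$, where $\Pr[J=j]=2^{-j-1}$. This set has size at most $|U_0|+2DMJ$. The $\nu$th moment of $J$ is $O(\nu)^\nu$. A sum of independent bits with total mean at most 1, such as $|U_0|$, has $\nu$th moment at most $\nu^\nu$. Hence $\mathcal E[W_1^\nu]^{1/\nu}=O(h\nu DM)$.

On functions of the $\sigma^i$ alone, $\mathcal E$ is also a true expectation. Given the $h$ states, the events $o_v=\{\lambda_v\}$ are independent. By (2), each has probability at most $(7/8)^h\le Q^{-T}$. There are $Q^T$ clauses, so $\mathcal E[W_2^\nu]^{1/\nu}\le\nu$.

Now $g\mapsto\mathcal E[W^\nu g^2]^{1/2}$ is a seminorm on functions of degree at most $d$. A monomial $x$ satisfies $x^2+(1-x)^2=1$, so its seminorm is at most that of the constant 1. The triangle inequality and (6) give

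$$\mathcal E[W^\nu f^2]\le\|f\|_1^2\,\mathcal E[W^\nu]\le2^\nu\,\mathcal E[W^\nu]\,\mathcal E[f^2].$$

By Cauchy–Schwarz, $\mathcal E[W^jf^2]^2\le\mathcal E[W^{2j}f^2]\,\mathcal E[f^2]$ for $j=1,2,4,\dots,\nu/2$. Chaining these inequalities yields

$$\mathcal E[Wf^2]\le2\,\mathcal E[W^\nu]^{1/\nu}\,\mathcal E[f^2].$$

So a budget of $O(h\nu DM)=(dQ)^{O(1)}$ suffices. ■

**Proof of Theorem 1.1 for Label Cut:** By Theorem 4.1, the gap at level $d$ is at least $\sqrt m/(dQ)^{4C_0}$. Since $\log m\ge2T^2\log T$, we have $\log Q=O(\sqrt{\log m\log\log m})$. Letting $T$ grow proves (a).

For (b), assume $\epsilon<1/2$. Put $\zeta=\epsilon/(4C_0)$ and $d=Q^{\lfloor\zeta T\rfloor}$. For large $T$ we have $dQ\le Q^{2\zeta T}\le m^\zeta$, so the gap is at least $m^{1/2-\epsilon}$. Also $m\le Q^{3T}$, so $d\ge m^{\zeta/4}$. Feasibility at one level implies feasibility at all lower levels, and we may take $\delta=\zeta/4$. ■

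## 5 Integrality Gap for Label Path

Build a graph $G'$ from the same formula $F$, now realizing $\wedge$ by series composition and $\vee$ by parallel composition. The edges with labels in a set $Z$ contain an $s$-$t$ path exactly when $Z$ satisfies $F$. The graph is a series composition of graphs $G'_v$, one for each clause.

**Theorem 5.1** *The conclusions of Theorem 4.1 hold for Label Path on $G'$.*

Proof: The number of edges and the optimum are unchanged. Keep $\mathcal E$, $o_v$ and $z$ from Theorem 4.1, so that the budget constraint holds as before. For each possible value $o$ of $o_v$, fix a path through $G'_v$ that uses only labels of $o$. Let $y$ be the unit flow along the concatenation of the paths selected by the $o_v$.

Each flow variable is a function of a single $o_v$, so it has degree at most 1. The flow equations hold identically. Each capacity constraint concerns a single $G'_v$, and every minimal cut lies in a single $G'_v$. These constraints have nonnegative coefficients on $z$, so the expansion in the $\chi_{v,o}$ and (5) apply to them unchanged. ■

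Theorem 1.1 for Label Path follows by the calculation at the end of Section 4.

## 6 Conclusions

For the natural formulations of Label Cut and Label Path, a gap of $m^{1/2-\epsilon}$ survives polynomially many levels of the sum-of-squares hierarchy, even with a lifted budget. An algorithm that improves the exponent of [15] or [5] must therefore use some other lower bound on the optimum. Our proof gives no computational hardness. It remains open whether approximating Label Cut within $m^{1/2-\epsilon}$ is **NP**-hard, or whether a different formulation, such as the formula-based strengthenings of [7], admits a polynomially better ratio.

## Appendix

### Proof of Lemma 3.4

Proof: Put $\|f\|_2=(\mathbb E\,R_{\omega_0}(f))^{1/2}$. This is the $L^2$ norm under a product measure on the coordinates $\sigma_v$ and $z_l$, in which each value of each coordinate has probability at least $1/\Gamma$. There are at most $\Gamma^d$ monomials of degree at most $d$.

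Let $j\le d$ be the degree of $f$, and consider a monomial of degree $j$. Fix each of its $j$ coordinates either to the value that the monomial requires or to the null value ($\emptyset$ or 0). Take the alternating sum of the resulting $2^j$ conditional means of $f$. This sum is the coefficient of the monomial. Indeed, any other monomial of degree at most $j$ either omits one of these coordinates or requires a different certificate at one of them, and so contributes zero.

Each conditional mean has absolute value at most $\Gamma^j\|f\|_2$. Hence the degree-$j$ part $f^{(j)}$ of $f$ satisfies

$$\|f^{(j)}\|_2\le\|f^{(j)}\|_1\le\Gamma^{3d}\|f\|_2 .$$

Subtracting $f^{(j)}$ lowers the degree and multiplies the $L^2$ norm by at most $1+\Gamma^{3d}$. Repeating this at most $d+1$ times gives

$$\|f\|_1\le(1+\Gamma^{3d})^{d+1}\|f\|_2\le\Gamma^{8d^2}\|f\|_2 .\qquad■$$
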